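# A SHORT PROOF OF THE FINITE CONVERGENCE OF A PROJECTION REFLECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex obtuse cone and $D$ a closed convex set in a Hilbert space, and suppose that $e+C$ meets $D$ for a given $e\in\operatorname{int}C$. Matsushita and Xu showed that a projection reflection method applied to $e+C$ and $D$ finds a point of $\operatorname{int}C\cap D$ within an explicit number of iterations. We derive their theorem directly from the variational inequality for the metric projection. The argument covers every starting point, and it bounds the total number of unsuccessful iterations.

*2020 Mathematics Subject Classification.* 47J25, 90C25.

*Key words and phrases.* Convex feasibility problem, relaxed projection, obtuse cone, finite convergence.

## 1. Introduction

Given a closed convex cone $C$ and a closed convex set $D$ in a real Hilbert space $H$, we consider the problem

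$$\text{find } u\in\operatorname{int}C\cap D. \tag{1.1}$$

A strict linear matrix inequality is a typical example, with $C$ the cone of positive semidefinite matrices and $D$ an affine subspace.

Since $\operatorname{int}C$ is open, one projects instead onto a translate $e+C$, where $e\in\operatorname{int}C$. Rami, Helmke and Moore [11] showed that the iteration

$$x_n=P_DP_{e+C}(x_{n-1})\quad(n=1,2,\dots) \tag{1.2}$$

solves (1.1) in finitely many steps when $D$ is also a cone and meets $e+C$. For an obtuse cone, Bauschke and Kruk [3] proposed reflecting in the cone rather than projecting onto it, and Cegielski [6] studied a related method with a relaxed projection onto $D$. Matsushita and Xu [9] combined translation and relaxation in the iteration

$$x_n=P_{e+C}^{\lambda}P_D^{\mu}(x_{n-1})\quad(n=1,2,\dots), \tag{1.3}$$

where $P_A^t=(1-t)I+tP_A$, $\lambda\in[1,2]$ and $\mu\in(0,2)$. Their main result [9, Theorem 3.4] assumes that $C$ is obtuse, $e\in\operatorname{int}C$ and $(e+C)\cap D\ne\emptyset$. It bounds the number of iterations needed for the projection of the iterate onto $D$ to solve (1.1).

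The proof in [9], the only earlier one known to us, uses the nonexpansiveness of relaxed projections and three imported results: an inequality for compositions with nonexpansive mappings [6, Theorem 2.1.51], an invariance lemma [8, Lemma 3.1] and a separation lemma [11, Lemma 2.3]. It continues with a summation lemma, a passage to the limit and a distinction of cases. The last part requires the iterate to belong to $e+C$, which the starting point need not do (see Example 3.3).

The aim of this note is a short proof that imports none of these results. Every point is compared with one fixed point $u\in(e+C)\cap D$, so no theory of nonexpansive mappings is needed. Invariance and separation are read off from the inclusion $C+C\subset C$. A single finite sum then gives the bound. We stop this sum at a projection onto $D$, and its remainder term accounts for the arbitrary starting point.

The underlying principle is the same as in [9, 11]: each failure lowers a squared distance by a fixed amount. It is also the principle of Ridgway's proof of perceptron convergence; see [5] and the recent extension by Bauschke and Tung [4]. Our contribution is the shorter derivation, together with the treatment of the first step and the count of all failures.

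Section 2 fixes notation and proves the one estimate we need. Section 3 contains the theorem and its proof, and Section 4 concludes.

## 2. Basic definitions and preliminaries

We write $\operatorname{dist}(E,F)=\inf\{\|x-y\|:x\in E,\ y\in F\}$, with $\inf\emptyset=\infty$. A closed convex cone $C$ is *obtuse* if it contains the cone

$$C^*=\{v\in H:\langle v,c\rangle\ge0\text{ for all }c\in C\}.$$

The metric projection $P_A$ onto a nonempty closed convex set $A$ satisfies

$$\langle P_A(x)-x,\ a-P_A(x)\rangle\ge0\quad(x\in H,\ a\in A); \tag{2.1}$$

see [2, Theorem 3.14]. This is the only result that we use without proof. The following consequence is classical; see [1, 10] for half-spaces and [7] for convex sets.

**Lemma 2.1.** *Let $A\subset H$ be closed and convex, and let $u\in A$, $x\in H$ and $t\ge0$. Then*

$$\|P_A^t(x)-u\|^2+t(2-t)\|P_A(x)-x\|^2\le\|x-u\|^2 .$$

*Proof.* Put $v=P_A(x)-x$. By (2.1), $\langle v,x-u\rangle\le-\|v\|^2$. Hence

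$$\|x+tv-u\|^2\le\|x-u\|^2-2t\|v\|^2+t^2\|v\|^2. \qquad\square$$

## 3. Finite convergence of the projection reflection method

For $x_0\in H$, $\lambda\in[1,2]$ and $\mu\in(0,2)$, define

$$\begin{cases}y_n=P_D(x_{n-1})\\ x_n=P_{e+C}^{\lambda}P_D^{\mu}(x_{n-1})\end{cases}\quad(n=1,2,\dots). \tag{3.1}$$

We call $n\ge1$ a *failure* if $y_n\notin\operatorname{int}C$. Since $y_n\in D$, every other index gives a solution of (1.1).

**Theorem 3.1.** *Let $C\subset H$ be a closed convex obtuse cone, let $D\subset H$ be closed and convex, and let $e\in\operatorname{int}C$ satisfy $(e+C)\cap D\neq\emptyset$. Put*

$$d=\operatorname{dist}(x_0,(e+C)\cap D),\qquad\gamma=\operatorname{dist}(e+C,\ D\setminus\operatorname{int}C).$$

*Then $\gamma>0$, and (3.1) has at most $d^2/(\mu(2-\mu)\gamma^2)$ failures. In particular, $y_l\in\operatorname{int}C\cap D$ for some $l\ge1$ with*

$$l\le\frac{d^2}{\mu(2-\mu)\gamma^2}+1. \tag{3.2}$$

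If $\gamma=\infty$, there are no failures, and the quotient is read as $0$.

*Proof.* Put $K=e+C$ and $\kappa=\mu(2-\mu)\in(0,1]$. Some open ball of radius $r>0$ about $e$ lies in $C$. Since $C+C\subset C$, so does the open ball of radius $r$ about any point of $K$. Thus $\gamma\ge r>0$.

Let $z\in H$ and $p=P_K(z)$. As $p+C\subset K$, we may take $a=p+c$ in (2.1) for every $c\in C$. This gives $p-z\in C^*\subset C$, so

$$P_K^\lambda(z)=p+(\lambda-1)(p-z)\in p+C\subset K .$$

Hence $x_n\in K$ for all $n\ge1$.

Let $u=P_{K\cap D}(x_0)$. Lemma 2.1, applied to $P_K^\lambda$ and $P_D^\mu$ for the first line and to $P_D$ for the second, gives

$$\begin{aligned}\|x_n-u\|^2+\kappa\|y_n-x_{n-1}\|^2&\le\|x_{n-1}-u\|^2,\\ \|y_n-u\|^2+\kappa\|y_n-x_{n-1}\|^2&\le\|x_{n-1}-u\|^2.\end{aligned}$$

Let $m$ be any failure. Adding the first inequality for $1\le n<m$ to the second for $n=m$, and dropping the term $\kappa\|y_1-x_0\|^2$, we obtain

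$$d^2\ge\|y_m-u\|^2+\kappa\sum_{n=2}^{m}\|y_n-x_{n-1}\|^2. \tag{3.3}$$

The points $u,x_1,\dots,x_{m-1}$ lie in $K$. Therefore each failure $n$ with $2\le n\le m$ contributes at least $\kappa\gamma^2$ to the right-hand side. The term $\|y_m-u\|^2\ge\gamma^2\ge\kappa\gamma^2$ covers a possible failure at $n=1$. So there are at most $d^2/(\kappa\gamma^2)$ failures up to $m$. As $m$ was an arbitrary failure, this bounds their total number, and (3.2) follows. $\square$

**Remark 3.2.** The hypotheses and the bound (3.2) are those of [9, Theorem 3.4]. In [9] the point $P_D(x_{n-1})$ is called $y_{n-1}$ in the definition of the method and $y_n$ in the proofs. We use the second labelling, for which (3.2) is stronger by one step, so both readings are covered.

As in the proof in [9], finite convergence means that a solution is reached. The sequence need not become constant. For example, take $C=\mathbb R^2_+$, $D=\{(t,t-1):t\in\mathbb R\}$, $e=x_0=(1,1)$ and $\lambda=\mu=1$. Then $y_n=(2-2^{-n},1-2^{-n})$.

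**Example 3.3.** Let $H=D=\mathbb R$, $C=[0,\infty)$, $e=1$, $x_0=0$ and $\mu=1$. Then $d=\gamma=1$, $y_1=0$ and $y_2=\lambda$. The first solution appears at $l=2$, so equality holds in (3.2).

Here $\|y_1-x_0\|=0<\gamma$ although $y_1\notin\operatorname{int}C$. Thus the implication

$$\|y_l-x_{l-1}\|<\gamma\ \Longrightarrow\ y_l\in\operatorname{int}C,$$

on which the proof in [9] ends, can fail at $l=1$ when $x_0\notin e+C$. The term $\|y_m-u\|^2$ in (3.3) deals with this situation without changing the bound.

## 4. Conclusion

The finite convergence theorem of Matsushita and Xu follows from the projection inequality (2.1) and the single sum (3.3). Under their hypotheses and from any starting point, the same sum shows that at most $d^2/(\mu(2-\mu)\gamma^2)$ of the indices $n$ give a point $y_n$ that does not solve (1.1).
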